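# Vanishing Noise, Vanishing Steps: A Phase Transition in What Learning-Rate Cooldown Can Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of learning-rate cooldown on SGD has been studied for additive gradient noise and for noise proportional to the gradient. Between them lies noise of variance $\|\nabla f\|^{2\alpha}$ with $0<\alpha<1$. There, second-moment analysis gives last-iterate loss $O(T^{-1/(1-\alpha)})$ and suggests a smooth interpolation. We prove that there is a phase transition instead. It is governed by the ratio $\delta$ of total to radial noise variance. If $\delta>2\alpha$, no cooldown beats the polynomial rate. If $\delta<2\alpha$, an exponential cooldown reaches loss $\exp(-T^{b-o(1)})$ with high probability, where $b=(2\alpha-\delta)/(2-\delta)$, and no cooldown improves this exponent. For a separable quadratic with coordinatewise Gaussian noise the threshold is $\alpha=1/2$. Above it we solve the design problem to exact leading order: the best loss at any fixed confidence is $\exp(-(u+o(1))T^{2\alpha-1})$, we determine $u$, and the optimal cooldown is necessarily exponential on the logarithmic scale. Constant rates, linear cooldowns and all methods that observe only gradient signs remain polynomial.

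## 1 Introduction

Singh, Mishra and Raut (2026) showed that the value of cooldown depends on both the noise and the optimizer. When the noise is proportional to the gradient, SGD converges geometrically at a constant rate, while sign methods need a decaying one. When the noise has an additive part, both need decay.

Their measurement on real data fits neither case. They find noise variance proportional to $\|\nabla f\|^{2\alpha}$ with $\alpha\approx0.56$. For such noise they bound the constant-rate floor of SGD by $O(\eta^{1/(1-\alpha)})$ (their Remark 4), and they expect the multiplicative picture to carry over. Whether that bound is sharp, how much cooldown can gain, and which shape it should take are left undetermined.

This paper answers the three questions. In part of the intermediate range, the noise traps the iterate much closer to the minimizer than second moments indicate. We call this *condensation*. A slow exponential cooldown shrinks the trap, and the iterate follows it down. Our contributions are the following.

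- **A phase transition.** In any dimension, without separability or Gaussianity, the best loss over all cooldown schedules changes from polynomial to stretched exponential at $\delta=2\alpha$. We find the optimal exponent on both sides (Theorem 1).
- **An exact law and the optimal shape.** In the coordinatewise model with $\alpha>1/2$, we find the limiting trade-off between loss and confidence, including its constant. Exponential decay attains it (Theorem 2).
- **A separation between optimizers.** No sign-only method beats $T^{-1/(1-\alpha)}$ (Proposition 3). In the condensed phase, the superpolynomial gain from cooldown therefore goes to SGD, which reverses the multiplicative case.
- **The true floor.** The exponent $1/(1-\alpha)$ is sharp exactly when there is no condensation (Proposition 4).

**Table 1.** Last-iterate loss at fixed confidence in the coordinatewise model.

| Noise exponent | SGD, constant rate or linear cooldown | SGD, best cooldown | Any sign-only method |
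|---|---|---|---|
| $0<\alpha<1/2$ | polynomial at best | $\Theta(T^{-1/(1-\alpha)})$ | $\Omega(T^{-1/(1-\alpha)})$ |
| $1/2<\alpha<1$ | polynomial at best | $\exp(-\Theta(T^{2\alpha-1}))$ | $\Omega(T^{-1/(1-\alpha)})$ |

## 2 Setup and Noise Model

Let $f:\mathbb R^d\to\mathbb R$ be $C^1$ with $f(0)=0$ and
$$\langle\nabla f(x),x\rangle\ge\mu|x|^2,\qquad |\nabla f(x)|\le L|x|,\qquad \mu>0 .$$
Then $f(x)\asymp|x|^2$ and $|\nabla f(x)|\asymp|x|$. SGD starts at a fixed $x_0\ne0$ and runs
$$x_{t+1}=x_t-\eta_t(\nabla f(x_t)+\xi_t).$$
Given the past, the law of $\xi=\xi_t$ depends only on $x=x_t$. For a fixed $\alpha\in(0,1)$ and all $x\neq 0$ we assume
$$\mathbb E\xi=0,\quad \mathbb E|\xi|^2\ge c_0|x|^{2\alpha},\quad \mathbb E|\xi|^4\le C_0|x|^{4\alpha},\quad \sup_{m\in\mathbb R^d}\mathbb E|m+\xi|^{-1/2}\le C_0|x|^{-\alpha/2}.\tag{1}$$
Any centered Gaussian noise with total variance $\asymp|\nabla f|^{2\alpha}$ satisfies (1). The last condition ensures $x_t\ne0$ almost surely.

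The *noise dimension* is
$$\delta(x)=\frac{\mathbb E|\xi|^2}{\mathbb E\langle\xi,x/|x|\rangle^2}\ge1,\qquad \delta_-=\inf_x\delta(x),\qquad \delta_+=\sup_x\delta(x).$$
It equals $1$ when $d=1$, and it equals $d$ for isotropic noise. For $d\ge2$, mixing radial and tangential noise gives every constant value $\delta\ge1$.

The *coordinatewise model* is the Gaussian instance of the model of Singh et al., with exponent $\alpha$:
$$f(x)=\tfrac12\sum_i\lambda_ix_i^2,\qquad \xi_i=\sigma|\lambda_ix_i|^\alpha Z_i .\tag{2}$$
Here $\lambda_i,\sigma>0$, the $Z_i$ are independent standard Gaussians, and all $x_{0,i}\neq0$. The coordinates evolve independently, and we treat each as a one-dimensional problem with $\delta=1$.

A *cooldown schedule* is any deterministic sequence $\eta_{\max}\ge\eta_0\ge\dots\ge\eta_{T-1}>0$. It may depend on $T$ and on the problem. The cap $\eta_{\max}\le\min\{1,1/(2L)\}$ is a small constant depending only on $\alpha,\mu,L$. For $\pi\in(0,1)$, the best loss at confidence $\pi$ is
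$$Q_T(\pi)=\inf\{z:\ \mathbb P(f(x_T)\le z)\ge\pi\text{ for some cooldown schedule}\}.$$

Throughout,
$$p=2(1-\alpha),\qquad a_t=\eta_t^{2/p}.$$
The length $a_t$ is the distance at which the noise step $\eta_t|x|^\alpha$ equals $|x|$. We set $a_{-1}=\eta_{-1}=1$. We write $x^+$ for the result of one step from $x$ at rate $\eta$, and then $a=\eta^{2/p}$. Constants $c,C>0$ may change from line to line, but do not depend on $T$ or on the schedule.

## 3 Exponential Cooldown Condenses SGD

We first show that the iterate is rarely much closer to the minimizer than $a_t$.

**Lemma 1 (Anti-concentration).** *Every cooldown schedule satisfies $\mathbb E(a_{t-1}/|x_t|)^{1/2}\le C$ for $0\le t\le T$.*

*Proof.* Call this expectation $M_t$. By (1), monotonicity of the schedule and Jensen's inequality,
$$M_{t+1}\le C_0\,\mathbb E(a_t/|x_t|)^{\alpha/2}\le C_0M_t^\alpha .$$
Hence $M_t\le\max\{M_0,C_0^{1/(1-\alpha)}\}$. ∎

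**Remark 1 (Standard schedules).** By Lemma 1, a final rate of at least $T^{-C}$ forces a polynomial lower bound on the loss at every fixed confidence. This covers constant rates and linear or cosine cooldowns with peak at least $T^{-2}$. With a smaller peak, the iterate moves by only $O(1/T)$ in expectation.

**Lemma 2 (Drift of powers).**

*(i) If $p<\nu<2-\delta_+$, then*
$$\mathbb E|x^+|^\nu\le(1-c\eta)|x|^\nu-c\eta^2|x|^{\nu-p}+Ca^\nu .$$

*(ii) Let $p\le\nu\le2$ with $\nu>2-\delta_-$. For a sufficiently large constant $K\ge1$, put*
$$w=(K^2a^2+|x|^2)^{1/2},\qquad \Xi_a(x)=w^\nu-(Ka)^\nu,\qquad J=\eta^2|x|^{2\alpha}w^{\nu-2}.$$
*Then*
$$\mathbb E\,\Xi_a(x^+)-\Xi_a(x)\ge cJ-C\eta|x|^2w^{\nu-2},$$
$$\mathbb E(\Xi_a(x^+)-\Xi_a(x))^2\le CJw^\nu+C\eta^2w^{2\nu}.$$
*Moreover, $\Xi_a(x)$ is nonincreasing in $a$ and is at least $\frac\nu2|x|^2w^{\nu-2}$. For each $\theta>0$, $J\ge c_\theta a^\nu$ whenever $|x|\ge\theta a$.*

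*Proof.* For $0<\nu\le2$ and vectors $v\ne0$ and $u$,
$$|v+u|^\nu=|v|^\nu+\nu|v|^{\nu-2}\langle v,u\rangle+\tfrac\nu2|v|^{\nu-2}\Big(|u|^2-(2-\nu)\frac{\langle v,u\rangle^2}{|v|^2}\Big)+O(|v|^{\nu-3}|u|^3).$$
For $|u|\le|v|/2$ this is Taylor's theorem. Otherwise every term is of the order of the error.

Take any $K\ge0$, $v=(Ka,x)$ and $u=(0,x^+-x)$. By (1) and the bound $\eta|x|^\alpha/w\le(a/w)^{1-\alpha}$,
$$\begin{aligned}\mathbb E(w^+)^\nu-w^\nu={}&-\nu\eta w^{\nu-2}\big(\langle x,\nabla f\rangle+O(\eta|x|^2)\big)\\&+\tfrac\nu2\eta^2w^{\nu-2}\,\mathbb E|\xi|^2\Big[1-\frac{(2-\nu)|x|^2}{\delta(x)w^2}+O\big((a/w)^{1-\alpha}\big)\Big].\end{aligned}\tag{3}$$

For (i), take $K=0$. The first term is at most $-c\eta|x|^\nu$ by the choice of $\eta_{\max}$. The bracket is at most $-c$ once $|x|/a$ exceeds a constant. Below that constant, every term in (i) is $O(a^\nu)$.

For (ii), the bracket is at least $1-(2-\nu)/\delta_--O(K^{\alpha-1})\ge c$, which gives the first bound. The second follows from
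$$\big||v+u|^\nu-|v|^\nu\big|\le C(|v|^{\nu-1}|u|+|v|^{\nu-2}|u|^2),$$
the fourth-moment assumption, and $\eta|x|^\alpha\le w$. Both properties of $\Xi_a$ follow from concavity of $s\mapsto s^{\nu/2}$. Finally, with $Y=|x|/a$,
$$J=a^\nu Y^{\nu-p}(1+K^2/Y^2)^{\nu/2-1},$$
which is nondecreasing in $Y$. ∎

**Proposition 1 (Achievable rates).**

*(i) Some cooldown schedule has $\mathbb Ef(x_T)\le CT^{-1/(1-\alpha)}$.*

*(ii) Suppose $\delta_+<2\alpha$ and $0<b<(2\alpha-\delta_+)/(2-\delta_+)$. The schedule $\eta_t=\eta_{\max}\exp(-tT^{b-1})$ satisfies $\mathbb P(f(x_T)\le e^{-T^b})\to1$.*

*Proof.* (i) This is the usual second-moment argument. We have
$$\mathbb E|x^+|^2\le(1-\mu\eta)|x|^2+C\eta^2|x|^{2\alpha}.\tag{4}$$
By Jensen's inequality, if $\mathbb E|x_t|^2\le M\eta_t^{2/p}$ for a large constant $M$, then $\mathbb E|x_{t+1}|^2\le M\eta_t^{2/p}(1-\mu\eta_t/2)$. The choice $1/\eta_t=1/\eta_{\max}+\mu pt/4$ closes the induction.

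(ii) The condition on $b$ lets us choose $\nu$ with $p/(1-b)<\nu<2-\delta_+$. Put $\Delta=(2/p)T^{b-1}$, so that $a_t=a_0e^{-\Delta t}$, and use this formula also for $t=T$. Let $Y_t=|x_t|/a_t$. Lemma 2(i) gives
$$\mathbb E[Y_{t+1}^\nu\mid x_t]\le e^{\nu\Delta}\big(Y_t^\nu-cY_t^{\nu-p}+C\big).$$
The right side is at most $Y_t^\nu+C'$ as long as $Y_t^p\le c'/\Delta$.

Let $\tau$ be the first time this condition fails. Then $\mathbb EY_{\tau\wedge T}^\nu\le CT$, so
$$\mathbb P(\tau\le T)\le CT\Delta^{\nu/p}\to0 .$$
On $\{\tau>T\}$ we have $|x_T|\le C\Delta^{-1/p}e^{-2T^b/p}$. ∎

**Mechanism.** Heuristically, the noise dominates the gradient near the minimizer. The time spent at distance of order $r$ is then proportional to $r^{\delta-2\alpha}$. If $\delta<2\alpha$, most of the time is spent at the smallest available scale, which is $a_t$. Lowering the rate lowers that scale. The risk is that the rate falls during a rare long excursion and leaves the iterate stranded.

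## 4 No Cooldown Does Better

The next result shows that every cooldown runs this risk.

**Proposition 2 (Speed limit).** *Let $p\le\nu\le2$ with $\nu>2-\delta_-$, and let $\pi\in(0,1)$. If a cooldown schedule satisfies $\mathbb P(|x_T|\le r)\ge\pi$, then*
$$r\ge T^{-1/p}\exp(-CT^{1-p/\nu}).$$

*Proof.* Put $\varphi(z)=(1+z)^{-p/\nu}$ and $F_{a,R}(x)=\varphi(\Xi_a(x)/R^\nu)$. This function is nondecreasing in both $a$ and $R$.

*Step 1: one step at a fixed radius.* Suppose $g=(a/R)^p$ is below a small constant $g_0$. Write
$$z=\Xi_a(x)/R^\nu,\qquad y=w/R,\qquad j=J/R^\nu .$$
Then $z\le y^\nu\le1+z$ and $j\le gy^{\nu-p}$.

Whenever $z+D\ge0$,
$$\varphi(z+D)\le\varphi(z)+\varphi'(z)D+CD^2/(1+z)^2 .$$
To see this, use Taylor's theorem if $D\ge-(1+z)/2$, and use $\varphi\le1$ otherwise. Lemma 2(ii) now gives
$$\mathbb EF_{a,R}(x^+)\le\varphi(z)-c|\varphi'(z)|j+\frac{Cjy^\nu}{(1+z)^2}+C\eta .$$
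If $y$ is below a small constant $y_0$, the third term is absorbed by half of the second. If $y>y_0$, then $z\ge y^\nu/2$ for small $g_0$, and the third term is at most $Cgy^{-p}\le C_1gz|\varphi'(z)|$. In both cases,
$$\mathbb EF_{a,R}(x^+)\le\varphi(z)-c|\varphi'(z)|j+C_1gz|\varphi'(z)|+C\eta .\tag{5}$$

*Step 2: shrinking the radius.* Fix $A\ge\max\{1,2/g_0,8C_1\}$ and define
$$v_t=r^p+\sum_{s=t}^{T-1}\eta_s^2,\qquad \gamma_t=\frac{\eta_t^2}{v_t},\qquad R_t=(Av_t)^{1/p}.$$
Let $F_t=F_{a_t,R_t}$, with $a_T=0$, and let $m_t=\mathbb EF_t(x_t)$.

Apply (5) with $a=a_t$ and $R=R_t(1-\gamma_t/2)^{1/p}$. Then $R\ge R_{t+1}$, so $F_{t+1}\le F_{a,R}$. Also $\gamma_t/A\le g\le2\gamma_t/A$. Convexity of $\varphi$ and $\nu\ge p$ give
$$\varphi(z)+\tfrac12\gamma_tz|\varphi'(z)|\le F_t(x)\le2\varphi(z).$$
Therefore
$$\mathbb EF_{t+1}(x^+)\le F_t(x)-c|\varphi'(z)|(j+\gamma_tz)+C\eta_t .$$
If $|x|\ge\theta a_t$, then $j+\gamma_tz\ge c_\theta\gamma_t^{\nu/p}(1+z)$. Since $(1+z)|\varphi'(z)|=(p/\nu)\varphi(z)$, we obtain
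$$m_{t+1}\le m_t-c_\theta\gamma_t^{\nu/p}\,\mathbb E\big[F_t(x_t);\,|x_t|\ge\theta a_t\big]+C_2\eta_t .\tag{6}$$

*Step 3: summation.* Let $t_0\le T$ be the first time with $C_2\sum_{s=t_0}^{T-1}\eta_s\le\pi/4$. Since $F_T\ge1/2$ on $\{|x|\le r\}$, we have $m_T\ge\pi/2$. By (6), $m_t\ge\pi/4$ for all $t\ge t_0$.

By Lemma 1, choose $\theta$ so that $\mathbb P(|x_t|<\theta a_t)\le\pi/8$. The expectation in (6) is then at least $\pi/8$, and summing gives
$$\sum_{t=t_0}^{T-1}\gamma_t^{\nu/p}\le C .$$

Next, $F_t(x)\le\min\{1,(R_t/|x|)^p\}\le(R_t/|x|)^{p/4}$. Lemma 1 gives $m_t\le C(R_t/a_{t-1})^{p/4}$. Hence $v_t\ge c\eta_{t-1}^2$ for $t\ge t_0$, which has two consequences.

First, $1-\gamma_t=v_{t+1}/v_t\ge c$ for $t\ge t_0$. By Hölder's inequality,
$$\log\frac{v_{t_0}}{r^p}=-\sum_{t=t_0}^{T-1}\log(1-\gamma_t)\le C\sum_{t=t_0}^{T-1}\gamma_t\le CT^{1-p/\nu}.$$

Second, $v_{t_0}\ge c/T$. For $t_0=0$ this follows from $\eta_{-1}=1$. Otherwise, Cauchy–Schwarz and minimality of $t_0$ give
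$$v_{t_0}\ge cv_{t_0-1}\ge\frac cT\Big(\sum_{s=t_0-1}^{T-1}\eta_s\Big)^2\ge\frac{c'}T .$$
Combining the two bounds proves the claim. ∎

**Theorem 1 (Phase transition).** *Suppose $\delta(x)\equiv\delta$, and fix $\pi\in(0,1)$. Then*
$$Q_T(\pi)=\begin{cases}\Theta\big(T^{-1/(1-\alpha)}\big),&\delta>2\alpha,\\[4pt]\exp\big(-T^{\frac{2\alpha-\delta}{2-\delta}+o(1)}\big),&\delta\le2\alpha.\end{cases}$$

*Proof.* For the lower bounds, use Proposition 2. Take $\nu=p$ when $\delta>2\alpha$, and let $\nu\downarrow2-\delta$ otherwise. For the upper bounds, use Proposition 1(ii) when $\delta<2\alpha$. When $\delta\ge2\alpha$, use Proposition 1(i) and Markov's inequality. ∎

## 5 The Exact Law and the Optimal Shape

Consider the coordinatewise model with $\alpha>1/2$, so that $p<1$. Measured in units of $a$, and with the gradient removed, the distance of one coordinate from its minimizer follows the chain
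$$Y^+=|Y+Y^\alpha Z|,\qquad Z\sim N(0,1).\tag{7}$$
Appendix A shows that this chain has a unique invariant law $\Pi$ on $(0,\infty)$. Define
$$\kappa=\int\big(\mathbb E|y+y^\alpha Z|-y\big)\,\Pi(dy)\in(0,\infty),\qquad k=\frac{\kappa}{\Gamma(1+1/p)}.$$
Both constants depend only on $\alpha$.

**Theorem 2 (Optimal cooldown).** *In model (2) with $1/2<\alpha<1$, fix $u>0$.*

*(i) (Exact law.) With the supremum taken over all cooldown schedules,*
$$\lim_{T\to\infty}\ \sup_\eta\ \mathbb P\Big(f(x_T)\le e^{-uT^{2\alpha-1}}\Big)=\exp\Big(-d\,k\,(u/p)^{1/p}\Big).$$
*Equivalently,*
$$\log\frac1{Q_T(\pi)}\sim p\Big(\frac{\log(1/\pi)}{dk}\Big)^{p}\,T^{2\alpha-1}.$$

*(ii) (An optimal schedule.) For any fixed $\eta_0\in(0,\eta_{\max}]$, the limit is attained by*
$$\eta_t=\eta_0\exp\Big(-\frac p4\big(uT^{2\alpha-1}+3\log T\big)\frac tT\Big).$$

*(iii) (Uniqueness of the shape.) Every sequence of cooldown schedules that attains the limit satisfies*
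$$T^{1-2\alpha}\log\big(1/\eta_{\lfloor sT\rfloor}\big)\to pus/4\qquad\text{for all }s\in(0,1).$$

*Proof sketch.* Let $R_t$ be the distance from which the remaining steps can still bring the iterate back, and put $\rho_t=a_t/R_t$. In one step, $\log R_t$ falls by about $\frac p2\rho_t^p$, and the iterate is lost with probability about $k\rho_t$. Reaching the target requires $\sum_t\rho_t^p\approx(u/p)T^{1-p}$. Since $p<1$, the total risk $k\sum_t\rho_t$ is smallest when $\rho_t$ is constant, which means exponential decay. The complete proof is in the technical appendix.

**Remark 2 (Independence of curvature).** The limit does not involve $\lambda_i$, $\sigma$ or $x_0$. The proof of (ii) discards the gradient term altogether, so the noise alone produces the convergence.

## 6 Sign Methods Cannot Condense

Condensation relies on the size of the noise, which a sign erases. Call a method *sign-only* if it chooses its queries and output from internal randomness and the coordinatewise signs of past stochastic gradients. This includes signSGD under every schedule.

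To prevent a method from simply knowing the answer, we translate model (2) so that its minimizer $x^\star$ is random. For signSGD this is equivalent to random initialization. The following is a form of the active-learning lower bound of Castro and Nowak (2008).

**Proposition 3 (Sign barrier).** *Let $0<\alpha<1$, and let $x^\star$ have a density. The output $\hat x_T$ of any sign-only method after $T$ queries satisfies*
$$\lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathbb P\big(f(\hat x_T)\le\varepsilon T^{-1/(1-\alpha)}\big)=0 .$$

*Proof.* Given its internal randomness, the method has finitely many possible queries. Almost surely none shares a coordinate with $x^\star$, so we may define the sign of zero to be a fair coin.

At a query $x$, the first sign has the law of $\operatorname{sign}(m(x_1-x_1^\star)+Z)$, where $m(v)=\operatorname{sign}(v)|\lambda_1v|^{1-\alpha}/\sigma$. The function $m$ is $(1-\alpha)$-Hölder. By data processing and the chain rule, the laws of the transcript under $x^\star$ and $x^\star+he_1$ have KL divergence at most $CT|h|^p$.

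Put $r=\varepsilon T^{-1/p}$ and $S(x^\star)=\mathbb P(|\hat x_{T,1}-x_1^\star|\le r\mid x^\star)$. Intervals of radius $r$ centered $3r$ apart are disjoint. Pinsker's inequality therefore gives
$$\frac1n\sum_{i<n}S(x^\star+3ire_1)\le\frac1n+C(n\varepsilon)^{p/2}.$$
Integrate against the density of $x^\star$. Translation is continuous in $L^1$, so the left side becomes $\mathbb ES(x^\star)+o(1)$. Take $n=\lceil\varepsilon^{-1/2}\rceil$ and let $\varepsilon\to0$. ∎

## 7 The Floor and the Mean Loss

**Proposition 4.**

*(i) (Exact floor exponent.) If $\delta(x)\equiv\delta$, then SGD at constant rate $\eta$ satisfies, as $\eta\to0$,*
$$\limsup_{t\to\infty}\mathbb Ef(x_t)=\eta^{\frac{2+(2\alpha-\delta)_+}{2(1-\alpha)}+o(1)} .$$

*(ii) Every cooldown schedule has $\mathbb Ef(x_T)\ge cT^{-2/(1-\alpha)}$.*

*Proof.* (i) For $\delta\ge2\alpha$, the upper bound follows from (4) and Jensen's inequality, as in Singh et al.

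For $\delta<2\alpha$, take $p<\nu<2-\delta$. Splitting according to whether $|x|^p/\eta$ exceeds a large constant gives
$$C\eta^2|x|^{2\alpha}\le\tfrac12\mu\eta|x|^2+C'\eta^{2+(2-\nu)/p}|x|^{\nu-p}.$$
Set $V(x)=|x|^2+A\eta^{(2-\nu)/p}|x|^\nu$ with $A$ large. By (4) and Lemma 2(i),
$$\mathbb EV(x^+)\le(1-c\eta)V(x)+C\eta^{(2+\nu)/p}.$$
The floor is thus $O(\eta^{(2+\nu)/p-1})$. Let $\nu\uparrow2-\delta$.

For the lower bound, take $\nu$ as in Lemma 2(ii). If $|x|^p\le c'\eta$, the negative term of the drift in that lemma is absorbed by half of the positive term. Otherwise $w^{\nu-2}\le C\eta^{(\nu-2)/p}$. Lemma 1 gives $\mathbb EJ\ge ca^\nu$, so
$$\mathbb E\,\Xi_a(x_{t+1})-\mathbb E\,\Xi_a(x_t)\ge ca^\nu-C\eta^{1+(\nu-2)/p}\,\mathbb E|x_t|^2 .$$
By (4), $\mathbb E\,\Xi_a(x_t)$ is bounded in $t$. Averaging over time shows that the floor is at least $c\eta^{(2+\nu)/p-1}$. Let $\nu\downarrow\max\{p,2-\delta\}$.

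(ii) By (1) and Lemma 1,
$$\mathbb E|x_{t+1}|^2\ge(1-L\eta_t)^2\,\mathbb E|x_t|^2+ca_t^2 .$$
The last step with $\eta_t\ge1/T$ contributes at least $cT^{-4/p}$, and the later steps reduce this by at most a constant factor. If there is no such step, then $\mathbb E|x_T|^2\ge c|x_0|^2$. ∎

## 8 Scope and Limitations

**Quantiles and means differ.** The stretched-exponential rate describes the loss at fixed confidence. The expected loss remains polynomial, because rare stranded runs dominate it. This is why an analysis of $\mathbb Ef(x_T)$ does not reveal the gain.

**The noise exponent alone is not a diagnostic.** The relevant quantity is $2\alpha-\delta$. The measured value $\alpha\approx0.56$ lies above the threshold of model (2), whereas isotropic noise in $d\ge2$ never condenses. We do not claim that the network studied by Singh et al. condenses. That depends on noise geometry they did not measure, and the exponent $2\alpha-1\approx0.12$ would in any case require very long horizons to observe. We report no experiments.

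**What remains open.** The lower bounds for SGD cover every nonincreasing schedule under the cap, but not oscillating ones. When $\delta(x)$ varies, Propositions 1 and 2 only bracket the exponent. At $\delta=2\alpha$ we show only that $\log(1/Q_T)=T^{o(1)}$. Adam and sign-of-momentum methods use gradient magnitudes, so Proposition 3 does not apply to them.

## 9 Related Work

Singh et al. (2026) supply the question, the coordinatewise model and the second-moment floor bound. Geometric convergence at $\alpha=1$ is classical (Schmidt and Le Roux, 2013). Recent results on optimal schedules treat persistent label noise or worst-case bounded variance, and give polynomial rates (Li et al., 2026; Grimmer and Shen, 2026). Geometric decay is nearly optimal for noisy least squares (Ge et al., 2019). It also gives linear convergence on sharp objectives (Davis et al., 2019). In that setting the signal-to-noise ratio stays bounded below near the minimizer, while here it tends to zero.

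The attraction of SGD toward points where its noise vanishes appears in Wojtowytsch (2021) and Chen et al. (2023). Engquist et al. (2023) use state-dependent noise for derivative-free optimization, with algebraic rates. The threshold $\alpha=1/2$ is familiar from the diffusion $dX=|X|^\alpha dW$ (Girsanov, 1962). The ratio of total to radial variance governs recurrence of zero-drift walks (Georgiou et al., 2016). Our power test functions follow Lamperti (1960), and our correctors follow the perturbed test function method (Kushner, 1984). The new contribution is the rate obtained by cooling such a chain, together with its optimality over all cooldowns and its exact limit law.

## 10 Conclusion

Noise between additive and multiplicative has two phases. When $\delta>2\alpha$, the second-moment rate is the best any cooldown can achieve. When $\delta<2\alpha$, exponential cooldown makes the typical loss of SGD stretched-exponentially small. In the coordinatewise model this shape is optimal to leading order, and neither linear cooldown nor any sign-only method achieves better than a polynomial rate.

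# Technical Appendix

Throughout, $0<p<1$, and $P$ denotes the transition kernel of (7).

## A. The Rescaled Chain and Its Correctors

Write $Y^+=Y^\alpha|Y^{1-\alpha}+Z|$. Since $|m+Z|$ is stochastically increasing in $m\ge0$, the kernel $P$ is stochastically monotone. It has a positive continuous density on $(0,\infty)^2$ and is continuous in total variation in its starting point.

Fix $q\in(p,1)$ and let
$$W(Y)=(1+Y^2)^{q/2}+Y^{-1/2}.$$
Apply (3) with $K=a=\delta=1$ and no gradient. The drift of the first summand is then at most $-cY^{q-p}$ for large $Y$. Also $\mathbb E(Y^+)^{-1/2}\le CY^{-\alpha/2}$. Hence the continuous function
$$V=W-PW-\tfrac12Y^{-1/2}$$
tends to $+\infty$ at both $0$ and $\infty$.

We use Foster's criterion in the following form (Meyn and Tweedie, 2009, Chapters 11 and 13). Suppose an irreducible aperiodic chain admits a finite $W\ge0$, bounded on a small set $\mathcal C$, with $PW-W\le-1+C\mathbf 1_{\mathcal C}$. Then it has a unique invariant law and converges to it in total variation from every starting point. Compact sets are small for our chain, so this gives $\Pi$.

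Let
$$\ell(Y)=\mathbb EY^+-Y=2\,\mathbb E(Y^\alpha Z-Y)_+ .$$
This function is positive and continuous, and it vanishes at $0$ and $\infty$. Thus $\kappa=\int\ell\,d\Pi\in(0,\infty)$ and $P^n\ell\to\kappa$. The convergence is locally uniform, since the functions $P^n\ell$ are equicontinuous.

**Lemma 3 (Correctors).** *For $0<\varepsilon<\kappa/4$ there are nondecreasing $C^1$ functions $\zeta_\pm$ on $(0,\infty)$, with $\zeta_\pm'\to1$ at infinity, whose drifts $h_\pm=P\zeta_\pm-\zeta_\pm$ satisfy the following.*

*(+) $|h_+|\le\kappa+\varepsilon$. The function $\zeta_+$ is nonnegative and Lipschitz, and equals $Y$ for large $Y$.*

*(−) $h_-\ge\kappa-\varepsilon$. The ratio $\zeta_-(Y)/Y$ is nondecreasing, and*
$$-\zeta_-\le C(1+Y^{-1/2})\le C'h_-,\qquad Y\zeta_-'\le C(1+|\zeta_-|).$$

*Proof.* Let $\mathrm{id}(Y)=Y$ and put
$$\zeta_m=\frac1m\sum_{j<m}P^j\mathrm{id},\qquad \ell_m=P\zeta_m-\zeta_m=\frac1m\sum_{j<m}P^j\ell .$$
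Stochastic monotonicity makes $\zeta_m$ nondecreasing. The function $\zeta_m-\mathrm{id}$ is a nonnegative combination of the $P^j\ell$. It is therefore nonnegative and continuous, and vanishes at $0$ and $\infty$.

Choose $s\in(0,1)$ with $s(\kappa+\sup(-V)_+)\le\varepsilon/4$. Then choose $m$ so large that

- $\ell_m\ge\kappa-\varepsilon/4$ on the compact set $\{sV\le\kappa\}$, and
- $\ell_m\le\kappa+\varepsilon/2$ everywhere.

The first requirement follows from locally uniform convergence. For the second, split the path at its first visit to the compact set $\{\ell\ge\varepsilon/4\}$ and use uniform convergence on that set.

The function $\max\{Y,\zeta_m-\varepsilon/8\}$ is nondecreasing and equals $Y$ for large $Y$. Extend it by zero to negative arguments and convolve it with a narrow even mollifier. This gives $\zeta_+$ with $|\zeta_+-\zeta_m|\le\varepsilon/4$. Hence $|h_+-\ell_m|\le\varepsilon/2$, which proves (+).

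Now set
$$\zeta_-=(1-s)\zeta_++s(\mathrm{id}-W)-B .$$
It is nondecreasing because $W'\le1$. Its drift satisfies
$$h_-\ge(1-s)\ell_m-\varepsilon/2+sV+\tfrac s2Y^{-1/2}\ge\kappa-\varepsilon+\tfrac s2Y^{-1/2},$$
as one checks separately on $\{sV\le\kappa\}$ and on its complement. Since $YW'\le W$ and $\zeta_+-Y\zeta_+'$ is bounded, a large constant $B$ gives $\zeta_-\le Y\zeta_-'$. So $\zeta_-/Y$ is nondecreasing. The remaining bounds follow from the formula for $\zeta_-$. ∎

## B. One-Step Inequalities

Fix a small $\varepsilon>0$. From now on $C$ may depend on $\varepsilon$, while constants in $O(\varepsilon)$ do not. For $N\ge2/p$, define
$$G(z)=c_N\int_z^\infty(1+v_+^p/N)^{-N}\,dv,\qquad z\in\mathbb R,$$
where $c_N$ makes $G(0)=1$. As $N\to\infty$, the integrand decreases to $e^{-v_+^p}$. We can therefore fix $N$ with
$$\big|c_N-1/\Gamma(1+1/p)\big|\le\varepsilon,\qquad G\big((\varepsilon N)^{1/p}/2\big)\le\varepsilon .$$

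The function $G$ is positive, decreasing and convex. It has the following properties.

1. $G(z)\asymp(1+|z|)|G'(z)|$ on $\mathbb R$, and $G(z)=O(1/z)$ as $z\to\infty$.
2. $G(z)\le|G'(z)|\big((1+\varepsilon)/c_N+C|z|\big)$, by property 1 and continuity at zero.
3. For $z\ge0$, $|G'(z)|\le c_NG(z)$, because $|G'|$ is log-convex there.
4. For $z>0$, $G''(z)=pz^{p-1}|G'(z)|/(1+z^p/N)$. Both $\log G''$ and $\log|G'|$ are Lipschitz in $\log z$.
5. $G(z)=1-c_Nz+H(z)$, where $0\le H\le Cz_+^{1+p}$ and $0\le H'\le Cz_+^p$.

**Lemma 4.** *Put $\beta_-=(1+3\varepsilon)p/2$ and $\beta_+=(1-3\varepsilon)p/2$. There are $k_\pm=k+O(\varepsilon)$ and $\rho_0>0$ such that the following hold for $0<\rho\le\rho_0$.*

*(−) For every $Y>0$,*
$$\mathbb EG(\rho\zeta_-(Y^+))\le(1-k_-\rho)\,G\big(e^{-\beta_-\rho^p}\rho\zeta_-(Y)\big).$$

*(+) Whenever $(\rho\zeta_+(Y))^p\le\varepsilon N$,*
$$\mathbb EG(\rho\zeta_+(Y^+))\ge(1-k_+\rho)\,G\big(\rho\zeta_+(e^{-\beta_+\rho^p}Y)\big).$$

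*Proof.* For either sign, write $g=\rho^p$, $z=\rho\zeta(Y)$ and $D=\rho\zeta(Y^+)-z$. Then
$$\mathbb EG(z+D)=G(z)-\rho h(Y)|G'(z)|+\mathcal R,$$
where
$$\mathcal R=\mathbb E[H(z+D)-H(z)-H'(z)D]\ge0 .$$

*The remainder.* We claim that, as $Y\to\infty$ and uniformly in $\rho\in(0,1]$,
$$\mathcal R=(1+o(1))\,\frac p2\,\frac{gz|G'(z)|}{1+z^p/N}.\tag{8}$$
We have $z=(1+o(1))\rho Y$. On the event $|Z|\le Y^{p/4}$, also $D=(1+o(1))\rho Y^\alpha Z=o(z)$. By property 4, this event contributes $(1+o(1))\frac12G''(z)\rho^2Y^{2-p}$, which is the right side of (8). That quantity is at least $c\rho^{1+p}Y^{1-p(N+1)}$.

On the complementary event, property 5 bounds the integrand by
$$C\rho^{1+p}\big((1+Y^+)^{1+p}+Y^p|\zeta(Y^+)-\zeta(Y)|\big).$$
The factor in parentheses has $L^{3/2}$ norm polynomial in $Y$. By Hölder's inequality and the Gaussian tail, this event contributes $\rho^{1+p}O(Y^{-n})$ for every $n$. This proves (8).

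Fix $Y_0$ so that the $o(1)$ in (8) is at most $\varepsilon$ in absolute value for $Y\ge Y_0$, and so that $\zeta_+=\mathrm{id}$ on $[Y_0/2,\infty)$. For $Y\le Y_0$, property 5 and $\mathbb ED\ge-C\rho$ give $\mathcal R\le C\rho^{1+p}$.

*Proof of (−).* For small $\rho$, the two remainder estimates give, for all $Y$,
$$\mathcal R\le|G'(z)|\big((1+\varepsilon)\tfrac p2gz_++\varepsilon\rho\big).$$
Let $\tilde G=G(e^{-\beta_-g}z)$. Convexity gives $\tilde G\ge G(z)+|G'(z)|(1-e^{-\beta_-g})z$, and Lemma 3 gives $-z\le C\rho h$. Hence
$$\tilde G-\mathbb EG(z+D)\ge|G'(z)|\Big[\rho\big((1-Cg)h-\varepsilon\big)+\varepsilon\tfrac p2gz_+\Big].$$
Properties 1 and 2 give
$$\tilde G\le(1+Cg)G(z)\le|G'(z)|\Big[\frac{1+2\varepsilon}{c_N}+C\rho h+Cz_+\Big].$$
Take $k_-=c_N(\kappa-3\varepsilon)/(1+2\varepsilon)$. Since $h\ge\kappa-\varepsilon$ and $\rho=o(g)$, the last two displays imply $\tilde G-\mathbb EG(z+D)\ge k_-\rho\tilde G$ for small $\rho$.

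*Proof of (+).* Let $\tilde G=G(\rho\zeta_+(e^{-\beta_+g}Y))\ge G(z)$. By property 3,
$$\mathbb EG(z+D)\ge G(z)+\mathcal R-c_N(\kappa+\varepsilon)\rho\tilde G .$$
If $Y\ge Y_0$, then (8) and $z^p\le\varepsilon N$ give $\mathcal R\ge(1-2\varepsilon)\frac p2gz|G'(z)|$. By property 4, for small $\rho$,
$$\tilde G-G(z)\le(1+Cg)\beta_+gz|G'(z)|\le\mathcal R .$$
If $Y\le Y_0$, then $\tilde G\ge1/2$ and $\tilde G-G(z)\le C\rho g\le\varepsilon\rho\tilde G$. Both cases give (+) with $k_+=c_N(\kappa+\varepsilon)+\varepsilon$. ∎

## C. Proof of Theorem 2

Rescale one coordinate so that $\sigma\lambda^\alpha=1$. Its absolute value evolves as
$$X^+=\eta X^\alpha\,\big|(1-\lambda\eta)X^{1-\alpha}/\eta+Z\big| .\tag{9}$$
Call the same update with $\lambda=0$ the *free* step. In units of $a$, the free step is (7).

By independence, it suffices to prove the limit $\exp(-k(u/p)^{1/p})$ for the event $\{X_T\le r\}$, where $r$ is any fixed multiple of $e^{-uT^{1-p}/2}$. The schedule in (ii) is the same for all coordinates.

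**Achievability.** The step (9) is stochastically smaller than the free step, and the free kernel is monotone. We may therefore work with the free chain.

For the schedule in (ii), $a_t=a_0e^{-\Delta t}$ with $\Delta=(uT^{1-p}+3\log T)/(2T)$. Extend this formula to $t=T$. Define $\rho$ by $\beta_+\rho^p=\Delta$, so that $T\rho\to(u/(2\beta_+))^{1/p}$. Put
$$Y_t=X_t/a_t,\qquad M_t=G\big(\rho\zeta_+(e^{-\Delta}Y_t)\big)\le1,$$
and let $\tau$ be the first time with $(\rho\zeta_+(Y_t))^p>\varepsilon N$.

By Lemma 4(+), the process $(1-k_+\rho)^{-(t\wedge\tau)}M_{t\wedge\tau}$ is a submartingale. Also $M_0\to1$, and $M_\tau\le\varepsilon$ for large $T$ by the choice of $N$. Hence
$$\mathbb P(\tau>T)\ge(1-k_+\rho)^TM_0-\varepsilon .$$
On $\{\tau>T\}$ we have $X_T\le Ca_T/\rho=o(r)$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives the required lower bound on the success probability.

**Converse: the test functions.** Fix any cooldown schedule and write $\zeta=\zeta_-$. Starting from $R_T=Tr$, define backward in time
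$$R_t'=\max\{R_{t+1},a_t/\rho_0\},\qquad \rho_t=a_t/R_t',\qquad R_t=R_t'\,e^{\beta_-\rho_t^p}.$$
Set
$$F_t(X)=G\big(a_t\zeta(X/a_t)/R_t\big)\quad(t<T),\qquad F_T(X)=G(X/R_T),$$
and let $m_t=\mathbb EF_t(X_t)$. Then $\mathbb P(X_T\le r)\le m_T/G(1/T)$.

By Lemma 3, $a\zeta(X/a)$ is nonincreasing in $a$ and is at most $X$. Since $a_t\le\rho_0R_t$ for $t<T$, we get for every $t\le T$
$$F_t(X)\le G\big(\rho_0\zeta(X/(\rho_0R_t))\big)\le C(R_t/X)^{1/2}.\tag{10}$$
The second inequality uses property 1 and Lemma 3.

We also have
$$F_{t+1}(X)\le G\big(\rho_t\zeta(X/a_t)\big).$$
If $R_t'=R_{t+1}$, this follows from monotonicity of the schedule. Otherwise $\rho_t=\rho_0$ and $\rho_0R_{t+1}<a_t$, and it follows from (10) and monotonicity of $\zeta$.

With the same $Z$, the step (9) from $X$ is at least the free step from $(1-\lambda\eta)^{2/p}X$. Moreover, $\log F_t$ is uniformly Lipschitz in $\log X$, by property 1 and the bound on $Y\zeta'$. Lemma 4(−) therefore gives
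$$m_{t+1}\le\exp(-k_-\rho_t+C\eta_t)\,m_t .\tag{11}$$
Finally, Lemmas 1 and 3 give $m_t\le1+C\rho_0$, with this $C$ independent of $\rho_0$. We take $\rho_0$ small enough that $m_t\le1+\varepsilon$.

**Converse: summation.** Pass to a subsequence along which the success probability is bounded below. If there is none, there is nothing to prove.

Let $t_0$ be the first time with $\eta_t\le T^{-2}$, or $T$ if there is none. By (11),
$$\mathbb P(X_T\le r)\le(1+\varepsilon+o(1))\exp\Big(-k_-\sum_{t=t_0}^{T-1}\rho_t\Big).\tag{12}$$
In particular, the sum in (12) is bounded.

Also by (11), $m_t\ge c$ for $t\ge t_0$. Then (10) and Lemma 1 give $R_t\ge ca_{t-1}$ for $t\ge t_0$. Thus $R_{t_0}\ge cT^{-4/p}$, and every ratio $R_t'/R_{t+1}$ with $t\ge t_0$ is bounded.

Such a ratio exceeds one only if $\rho_t=\rho_0$, which happens a bounded number of times. Consequently
$$\log R_t=\log R_T+\beta_-\sum_{s=t}^{T-1}\rho_s^p+O(1)\qquad(t\ge t_0).\tag{13}$$

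Put $\omega_t=(T\rho_t)^p$ for $t\ge t_0$, and $\omega_t=0$ for $t<t_0$. At $t=t_0$, equation (13) gives
$$\frac1T\sum_{t<T}\omega_t\ge\frac{u}{2\beta_-}-o(1).\tag{14}$$
By Jensen's inequality,
$$\sum_{t=t_0}^{T-1}\rho_t=\frac1T\sum_{t<T}\omega_t^{1/p}\ge\Big(\frac u{2\beta_-}\Big)^{1/p}-o(1).$$
Insert this into (12), then let $T\to\infty$ and $\varepsilon\to0$. Together with achievability, this proves (i) and (ii).

**Uniqueness.** If a sequence of schedules attains the limit in dimension $d$, the converse forces it to attain the one-coordinate limit in each coordinate. Put $\omega_*=u/p$. For large $T$, (12) and (14) give
$$\frac1T\sum_t\omega_t\ge\omega_*-O(\varepsilon),\qquad \frac1T\sum_t\omega_t^{1/p}\le\omega_*^{1/p}+O(\varepsilon).$$
So the gap between $\omega^{1/p}$ and its tangent at $\omega_*$ has average $O(\varepsilon)$. This gap is convex and vanishes only at $\omega_*$. Hence
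$$\frac1T\sum_t|\omega_t-\omega_*|\le\varepsilon',$$
where $\varepsilon'\to0$ as $\varepsilon\to0$.

For all but $O(\varepsilon'T)$ indices we thus have $\omega_t\in[\omega_*/2,2\omega_*]$. At these indices $t\ge t_0$ and $\log a_t=\log R_t+O(\log T)$. By (13),
$$T^{p-1}\log a_t=-\frac{ut}{2T}+O(\varepsilon+\varepsilon')+o(1).$$
Monotonicity of $a_t$ extends this estimate to $t=\lfloor sT\rfloor$ for each fixed $s\in(0,1)$, once $\varepsilon$ is small. Let $\varepsilon\to0$ and use $\log\eta_t=\frac p2\log a_t$ to obtain (iii). ∎
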